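# ALLOCATED MIXTURE WASSERSTEIN DISTANCE: LINEAR-SIZE REPRESENTATIONS WITH OPTIMAL STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert Mixture Wasserstein compares Gaussian mixtures through step functions that are prepared once per mixture. It is a metric and an upper bound on mixture Wasserstein (MW), but it can remain large while MW tends to zero. We introduce Allocated Mixture Wasserstein (AMW), which removes this discontinuity and keeps the representation linear in size. A deterministic rule assigns to each $K$-component mixture a step function with $O(p^6K)$ pieces, where $p$ is the number of parameters of one Gaussian. Interval overlaps give a sparse coupling, and its cost defines a metric $T$. If $D$ is the MW distance and $\sigma$ is the spread of either mixture, then $D^2\le T^2\le C_dD(D+\sigma)$. The constant depends only on the dimension, and nothing is assumed about weights, component counts, separation, or conditioning. We show that no simultaneous coupling of all mixtures satisfies a bound of smaller order, and that every continuous representation needs $(p+1)K/2$ pieces for each even $K$.

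## 1 INTRODUCTION

Mixture Wasserstein transports the components of one Gaussian mixture onto those of another (Chen et al., 2019; Delon & Desolneux, 2020). Each comparison solves a new transport problem. We ask how close one can stay to this distance when each mixture is prepared on its own and the prepared objects must yield a coupling in linear time.

Ordering is the simplest preparation. Projected and Hilbert orders match cumulative masses along a list (Rowland et al., 2019; Li et al., 2024). Hilbert Mixture Wasserstein (HMW) applies this idea to Gaussian features (Anonymous, 2026). Its main theorem states that a canonical order defines a metric, and this metric dominates MW. Reverse estimates require nearly Monge costs or unchanged orders. Remark 11 of that paper shows that every rule listing each component once is discontinuous, and its conclusion asks for a less sensitive representation that can still be reused. Sliced distances and sorted embeddings are continuous, but do not provide a single coupling priced in the original space (Piening & Beinert, 2025; Dym et al., 2025).

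Linearized optimal transport represents a measure by the Brenier map from a fixed reference (Wang et al., 2013). For the uniform reference on a convex body and targets in a compact set, its sharp Hölder exponent with respect to $W_2$ is $1/3$ (OpenAI, 2026). Under a second-moment bound alone, it need not be uniformly continuous (Letrouit & Mérigot, 2026, Proposition 1.6).

Correlated sampling couples all measures through shared randomness (Kleinberg & Tardos, 2002; Charikar, 2002). The closest result is due to Li & Anantharam (2019), whose coupling is within a constant factor of optimal for each cost $\|x-y\|^\theta$ with $\theta<1$. On bounded sets this gives every $L^2$ Hölder exponent below $1/2$. The endpoint on bounded sets is also within reach of their ultrametric coupling combined with a randomly shifted grid. These constructions do not bound the number of pieces of a representation or the number of edges of a coupling.

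We introduce *Allocated Mixture Wasserstein* (AMW), which attains the optimal exponent $1/2$ with linearly many pieces. One deterministic rule works for all finite mixtures, and the estimate involves only second moments. The main tool is a Lipschitz rule that divides a union of intervals among weighted labels using few cuts. Its first ingredient adapts the hashing rounds of Berger et al. (2022), designed for assigning workers to tasks, to real masses and sparse couplings.

## 2 PROBLEM AND GEOMETRIC MOTIVATION

### 2.1 Gaussian Mixture Transport

Let $\mathcal P=\sum_{i=1}^Ka_i\delta_{G_i}$ and $\mathcal Q=\sum_{j=1}^Mb_j\delta_{F_j}$ be probability measures whose atoms are nondegenerate Gaussians on $\mathbb R^d$. For $G=\mathcal N(\mu,\Sigma)$ and $F=\mathcal N(\nu,\Lambda)$, the Bures–Wasserstein (BW) cost (Bhatia et al., 2019) and the MW distance are

$$c_{\rm BW}(G,F)=\|\mu-\nu\|^2+\min_{O^{\mathsf T}O=I}\|\Sigma^{1/2}-O\Lambda^{1/2}\|_F^2,\qquad D^2=\min_{\pi\in\Pi(a,b)}\sum_{ij}\pi_{ij}c_{\rm BW}(G_i,F_j).$$

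Here $\Pi(a,b)$ is the set of couplings of the weights. A *representation* of a probability measure is a function on $(0,1]$ whose law is that measure. Its *pieces* are its maximal intervals of constancy.

### 2.2 Sources of Instability

Three effects separate HMW from MW. First, nearby mixtures can list distant components in opposite orders. A continuous rule must therefore split components among several intervals.

Second, endpoints move even when the order does not. Place $K=n^p$ equally weighted features on a grid of spacing $1/n$ in a unit cube of $\mathbb R^p$, with $n\ge2$. Transfer mass $1/(2K)$ from the first listed feature to the last. The optimal squared cost is at most $p/(2K)$. However, a quarter or more of the unit interval receives a different feature, at total cost at least $1/(4n^2)$. Thus a weight-independent order has Hölder exponent at most $2/p$.

Third, Cholesky factors are unstable near singular covariances. The matrices $\left(\begin{smallmatrix}2\epsilon^2&\pm\epsilon\\\pm\epsilon&1\end{smallmatrix}\right)$ have BW distance tending to zero, while their Cholesky factors stay at distance $\sqrt2$.

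## 3 ALLOCATED MIXTURE WASSERSTEIN

AMW treats the third effect by its choice of features, the first by partitions of unity, and the second by stable allocation.

### 3.1 Gaussian factor representation

We use the principal-root features considered in Appendix A.5 of Anonymous (2026),

$$\Psi(G)=(\mu,\operatorname{svec}\Sigma^{1/2})\in\mathbb R^p,\qquad p=d+d(d+1)/2.$$

Here svec is a linear isometry from symmetric matrices with the Frobenius norm. For $|A|=(A^{\mathsf T}A)^{1/2}$, Araki & Yamagami (1981) proved that $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$. Taking $A=\Sigma^{1/2}$ and $B=O\Lambda^{1/2}$ gives

$$c_{\rm BW}(G,F)\le\|\Psi(G)-\Psi(F)\|^2\le2c_{\rm BW}(G,F).\tag{1}$$

For a probability measure $\rho$ on $\mathbb R^p$, define its *spread* by $\sigma(\rho)^2=\mathbb E\|X-\mathbb EX\|^2$ with $X\sim\rho$. Put $\sigma(\mathcal P)=\sigma(\Psi_\#\mathcal P)$. Its square is at most the trace of the covariance of the mixture density.

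### 3.2 Multiscale allocation and mixture representation

We center $\Psi_\#\mathcal P$ and divide it among overlapping dyadic shells. Each shell receives an interval whose length is its mass. Let $\rho$ be the measure of one shell, rescaled to the unit ball.

Fix partitions of unity $(\varphi^t_v)_v$, $t=1,2,\ldots$, with shrinking supports. After step $t-1$, each label $v$ owns a set of length $\int\varphi_v^{t-1}d\rho$. Step $t$ divides this set among the new labels $w$ in the amounts

$$a_{vw}=\int\varphi_v^{t-1}\varphi_w^t\,d\rho.\tag{2}$$

The division follows Lemma 7, which prevents one displaced endpoint from moving all the others. After finitely many steps, each label identifies one atom. This defines a representation $Z_{\mathcal P}$ of $\Psi_\#\mathcal P$, specified fully in Appendices A.4 and A.6. Set

$$T(\mathcal P,\mathcal Q):=\mathrm{AMW}(\mathcal P,\mathcal Q)=\|Z_{\mathcal P}-Z_{\mathcal Q}\|_{L^2(0,1)}.\tag{3}$$

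As for HMW, the overlap lengths $\pi_{ij}=|\{Z_{\mathcal P}=\Psi(G_i),\,Z_{\mathcal Q}=\Psi(F_j)\}|$ form a coupling whose feature cost is $T^2$.

**Computational cost.** By Theorem 1, one scan of two prepared representations returns $\pi$ and $T$ in $O(p^7(K+M))$ operations. Preparation takes $O_p(\log\log(4\kappa))$ steps per shell, where $\kappa$ is the ratio of the largest to the smallest distance between features. It uses hash tables that are chosen once, by the probabilistic method, independently of all mixtures.

## 4 METRIC GEOMETRY AND COMPARISON WITH MW

All proofs appear in Appendix A. The letter $C$ denotes absolute constants, and a subscript records any dependence.

### 4.1 Metric Representation and Topology

**Theorem 1 (Stable metric of linear size).** *For every $d\ge1$, the function $Z_{\mathcal P}$ depends only on $\mathcal P$ and has at most $Cp^6K$ pieces. The distance $T$ is a metric on all finite Gaussian mixtures, and*

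$$D^2\le T^2\le C_d\,D\big(D+\min\{\sigma(\mathcal P),\sigma(\mathcal Q)\}\big).\tag{4}$$

*In particular, $T$ and $D$ induce the same topology. The overlap coupling has at most $Cp^6(K+M)$ positive entries.*

The metric property, the upper bound on MW, and linear comparison time carry over from HMW. The second inequality in (4) replaces its conditional estimates by one that holds for every pair. Theorem 1 follows from a Euclidean statement.

**Theorem 2 (Stable Euclidean representation).** *Let $p\ge2$. Every probability measure $\rho$ on $\mathbb R^p$ with finite second moment can be assigned a representation $Z_\rho$ such that, with $W=W_2(\rho,\rho')$,*

$$W^2\le\|Z_\rho-Z_{\rho'}\|_{L^2}^2\le C_pW\big(W+\min\{\sigma(\rho),\sigma(\rho')\}\big).$$

*If $\rho$ is supported on $K$ points, then $Z_\rho$ has at most $Cp^6K$ pieces.*

Thus the representation is $1/2$-Hölder on every $W_2$ ball, where the Brenier representation can fail to be uniformly continuous.

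### 4.2 Optimality of the modulus and the size

**Theorem 3 (Lower bounds).** *Fix $d\ge1$.*

*(a) Assign to each finite mixture $\mathcal P$ a random Gaussian $\Gamma_{\mathcal P}$ with law $\mathcal P$, all on one probability space. For every $\sigma>0$ and integer $n\ge2$, there are two-component mixtures $\mathcal P,\mathcal Q$ of spread $\sigma$ with*

$$D=2\sigma\sin\frac{\pi}{2n},\qquad \mathbb E\,c_{\rm BW}(\Gamma_{\mathcal P},\Gamma_{\mathcal Q})\ge\frac1\pi D(D+\sigma).$$

*(b) Let $K$ be even. Assign to each equally weighted $K$-component mixture $\mathcal P$ a step function with law $\Psi_\#\mathcal P$, continuously from MW to $L^2$. Then one of these functions has at least $(p+1)K/2$ pieces.*

By (a), neither shared randomness nor unlimited size improves (4) beyond its constant. Part (b) strengthens the obstruction of Anonymous (2026), which excludes only representations with exactly $K$ pieces.

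## 5 DISCUSSION AND CONCLUSION

A bounded average number of intervals per component is enough to give a reusable transport metric the topology of MW and the best possible modulus. The result is theoretical, and we report no experiments. The constants are large, and preparation is much more involved than a Hilbert sort. AMW also gives up the fixed-length vectors that HMW provides at equal weights. The best dimension factor in the size lies between $p$ and $p^6$, and determining it remains open. So does obtaining a constant $C_d$ that is polynomial in $d$.

## A COMPLETE PROOFS

We first build the allocation rule, then apply it across scales, and finally prove the lower bounds. Intervals have the form $(x,y]$, and $|A|$ denotes the length of a set $A\subset\mathbb R$. Primes refer to a second input.

### A.1 A stable sparse coupling

**Lemma 4 (Forest coupling).** *There is a nondecreasing function $1\le L(n)=n^{o(1)}$ with the following property. A fixed rule assigns to all $x,y\in\mathbb R_+^n$ with equal sums a coupling $\pi$ whose positive entries form a bipartite forest, and*

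$$\|\pi-\pi'\|_1\le L(n)\big(\|x-x'\|_1+\|y-y'\|_1\big).$$

The northwest-corner plan is equally sparse, but its Lipschitz constant has order $n$. As in Berger et al. (2022), we use hashing rounds that never enlarge the discrepancy between two remainders.

*Proof.* Allow unequal sums for now. A *schedule* is a list of pairs containing all of $[n]^2$. Processing $(i,j)$ transfers the smaller of the remaining masses at row $i$ and column $j$. Three facts hold.

1. At the end, one side is exhausted.
2. The positive entries form a forest. Indeed, the earliest edge of a cycle would exhaust a vertex that a later edge uses.
3. Each operation is nonexpansive in $\ell^1$ on the remaining masses, since it replaces $(u,v)$ by $((u-v)_+,(v-u)_+)$.

The lexicographic schedule gives the northwest-corner plan. The sum of its first $j$ columns is $x$ minus what remains of $x$ after serving the single demand $y_1+\dots+y_j$ in row order. By the third fact, this sum is 2-Lipschitz. The plan is therefore $4b$-Lipschitz on inputs whose $y$ is supported in a fixed set of $b$ indices. By symmetry, the same holds with $x$ in place of $y$.

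Let $n=b^r$ with $b\ge2$ and $r\ge1$. Draw independent uniform maps $f,\tilde f:[n]\to[b]$ among those whose fibers all have size $n/b$. For sets $S,\tilde S$ of size $b$,

$$\Pr[f(S)\cap\tilde f(\tilde S)=\emptyset]\le\sum_{k=0}^b\binom bk\Big(\frac kb\Big)^b\Big(1-\frac kb\Big)^b\le2^{-b}.$$

There are at most $n^{2b}$ pairs of sets. Hence we can fix $H_r=\lceil3\log_2n\rceil$ pairs of maps such that every $S,\tilde S$ have intersecting images under one of them.

Define a schedule recursively. For each fixed pair of maps and each $z\in[b]$, run the schedule of size $b^{r-1}$ on $f^{-1}(z)\times\tilde f^{-1}(z)$. After these $H_r$ rounds, run the lexicographic schedule.

Before this last stage, one side has fewer than $b$ positive remainders. Otherwise, some recursive call would have left both of its sides unexhausted. Along a segment between two inputs, the remainders are continuous and piecewise affine. The segment thus splits into finitely many closed parts, on each of which one side is supported in a fixed set of fewer than $b$ indices. The last stage is consequently $4b$-Lipschitz.

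By the third fact, the Lipschitz constants satisfy $L_0=1$ and $L_r\le H_rL_{r-1}+4b$. So $L_r\le5bH_r^r$. For general $n\ge2$, take $r=\lceil\sqrt{\log_2n}\,\rceil$ and $b=2^r$, and pad with zeros. This gives $L(n)=5\cdot2^r(3r^2)^r=n^{o(1)}$. □

We also use this lemma for vectors of different lengths, again by padding. If there are $g$ columns, the forest property implies that **at most $g-1$ rows have more than one positive entry**.

### A.2 Allocation of one interval

A *cell system* $\mathcal J=(J_\alpha)$ is a family of disjoint bounded intervals, possibly empty, indexed by a fixed finite set of *names*. Its *domain* is their union, and its *size* is the number of nonempty cells. Put

$$\operatorname{dist}(\mathcal J,\mathcal J')=\sum_\alpha|J_\alpha\triangle J'_\alpha|.$$

Up to a factor of two, this is the measure of the set of points whose name changes, where entering or leaving the domain counts as a change.

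An *instance* $(\mathcal J,a)$ adds a vector $a\ge0$ of demands, indexed by *labels*, whose sum is the length of the domain. The distance between instances is $\delta=\operatorname{dist}(\mathcal J,\mathcal J')+\|a-a'\|_1$.

An *allocation* is a cell system that subdivides $\mathcal J$. Each new name determines the old name and a label, independently of the instance. The cells with label $i$ have total length $a_i$. The allocation is *ordered* if the label is nondecreasing along the domain.

We use one elementary estimate repeatedly. The rank function $r_A(u)=|A\cap(-\infty,u]|$ sends length on $A$ to length on $(0,|A|]$, and $|r_A-r_{A'}|\le|A\triangle A'|$. Suppose $|A\triangle A'|\le\delta$. Cut $A$ and $A'$ at corresponding rank thresholds that differ by at most $\delta$, and suppose those of $A$ take $k\ge1$ distinct values. A common point changes part only if its rank in $A$ is within $2\delta$ of a threshold. Therefore

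$$\text{the two divisions differ on a set of length at most }Ck\delta.\tag{5}$$

**Lemma 5 (Peeling).** *Fix $m\ge1$. An instance with $k$ positive demands can be split into an allocated part, with names (old name, label), and a residual instance, with the old names and no larger demands. The total size grows by at most $k$. The allocated part is $Cm$-Lipschitz, and the residual instance is $C$-Lipschitz. If $k\le m$, the residual instance is empty and the allocation is ordered.*

Peeling lets us spend $m$ additional cuts only when more than $m$ demands are present, without testing this condition discontinuously.

*Proof.* Sort the demands decreasingly and pad with zeros. Let $\tau$ be the average of the entries in positions $m+1,\ldots,2m$, and put $a_i^+=(a_i-\tau)_+$. Allocate $a^+$ in label order from the left end of the domain. The residual instance consists of the remaining domain and $a-a^+$.

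The vector $a^+$ has at most $\min\{k,2m\}$ positive entries, and $a^+=a$ if $k\le m$. Sorting is nonexpansive in $\ell^1$, so $|\tau-\tau'|\le\|a-a'\|_1/m$. Hence $\|a^+-a'^+\|_1\le5\|a-a'\|_1$. Apply (5), with at most $2m+1$ thresholds for the allocated part and one for the residual domain. □

**Lemma 6 (One interval).** *There is an absolute integer $c$ such that, for every $g\ge2$, instances with one interval and $g$ labels have a $CL(g^c)$-Lipschitz allocation rule with at most $g^c$ names. If only one demand is positive, the output has size one.*

We repeat an approximate allocation at fixed dyadic positions, so that sliding the interval leaves most cuts in place. Separate correction zones then make the masses exact.

*Proof.* Peel with $m=1$. This ensures the last assertion, and it remains to allocate the residual interval $I$ with demands $a$. Write $w=|I|$, and return empty cells if $w=0$. When $I\cap I'=\emptyset$, we have $\delta\ge w+w'$, and the Lipschitz bound is automatic. We may therefore assume that the intervals intersect. Set

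$$N=2^{10}g^4,\qquad\tau=\frac1{8g^2},\qquad y_j=\frac{(a_j/w-\tau)_+}{\sum_i(a_i/w-\tau)_+}.$$

The denominator is at least $1-1/(8g)$. Hence

$$a_j\ge\Big(1-\frac1{8g}\Big)wy_j,\qquad w\|y-y'\|_1\le C\|a-a'\|_1.\tag{6}$$

*A template.* Divide $(0,1]$ into $N$ equal slots, and let $\pi$ couple their lengths with $y$ by Lemma 4. In slot $k$, give label $j$ the initial segment of length $(2\pi_{kj}-1/N)_+$. At most one such *front cell* per slot is nonempty. On the rest of the slot, use the labels of the ordered allocation of $y/N$ over the whole slot. These are the *back cells*. The template has $2Ng$ names.

All but at most $g$ slots are covered by a front cell. So label $j$ has total length $\beta_j$ with $|\beta_j-y_j|\le g/N$, and $\beta_j=0$ if $y_j=0$.

When $y$ changes, the front cells change by at most $2\|\pi-\pi'\|_1$ in total. A point that lies in back cells for both inputs belongs to one of at most $g$ slots. In each of them, the ordered allocations differ on length at most $g\|y-y'\|_1/N$. The template is therefore $CL(N)$-Lipschitz in $y$.

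*Tiling.* Write $w/N=2^\ell(1+\theta)$ with $\ell\in\mathbb Z$ and $0\le\theta<1$. Tile the initial part of $I$, of length $\theta w$, by dyadic intervals of length $2^{\ell+1}$. Tile the other part by dyadic intervals of length $2^\ell$. Put an affine copy of the template on each tile, and intersect it with the relevant part.

A cell in the tile $(k2^e,(k+1)2^e]$ is named by $e\bmod2$, by $k\bmod4N$, and by its template name. Each part meets at most $2N+2$ consecutive tiles, so names do not repeat.

Keep the template fixed and move the endpoints linearly from $I$ to $I'$. While $\ell$ is constant, the derivative of $\theta w$ with respect to $w$ lies in $[1,3]$. When $\ell$ changes, the limiting tilings on the two sides coincide. Thus the points that change name have measure at most $C|I\triangle I'|$. The tiles used have total length at most $2w$. Together with (6), this shows that the provisional cell system is $CL(N)$-Lipschitz in $(I,a)$.

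*Correction.* Let $b_j$ be the provisional length of label $j$. At most four tiles are incomplete, each of length at most $2w/N$. Thus $b_j/w$ is within

$$\epsilon=(g+8)/N\le\tau/(8g)$$

of both $\beta_j$ and $y_j$.

Let $F_{ij}$ be the union of the cells with label $j$ in tiles with $k\equiv i\pmod g$. Membership in $F_{ij}$ is determined by the name, because $g$ divides $4N$. Complete tiles of each residue have total length at least $w/g-8w/N$. Hence $|F_{ij}|\ge\beta_jw/(2g)$.

Put $e=(b-a)_+$ and $f=(a-b)_+$, so that $\|e\|_1=\|f\|_1$. If $e_j>0$, then $y_j>0$. In that case $b_j>a_j>\tau w$, and so $\epsilon w\le b_j/(8g)$. By (6),

$$e_j\le\frac{b_j}{8g}+\epsilon w\le\frac{b_j}{4g}\le\frac{b_j-\epsilon w}{2g}\le|F_{ij}|.$$

We can therefore give label $i$ the leftmost part of $F_{ij}$ of length $z_{ij}=f_ie_j/\|e\|_1$, with $z=0$ if $e=0$. Every label now has its exact demand.

Finally, $\|z-z'\|_1\le\|f-f'\|_1+2\|e-e'\|_1$. Apply (5) with one threshold to each $F_{ij}$ and sum. The correction enlarges the Lipschitz constant by only an absolute factor. Name the final cells by (provisional name, final label). Including the peeled cells, there are at most $g+16N^2g^2\le g^{35}$ names, so $c=35$ works. □

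### A.3 Allocation with few cuts

**Lemma 7 (Sparse allocation).** *Let $g\ge2$ and $s\ge1$. Instances with $n$ names and $g^s$ labels have an allocation rule with the following properties, where $k$ is the number of positive demands.*

1. *It uses at most $ng^{(c+2)s}$ names.*
2. *It increases the size by at most $2sk$.*
3. *It is ordered whenever $k\le g$.*
4. *Its Lipschitz constant is at most $g^{c+1}\big(CL(ng^{cs})\big)^{2s}$.*

The exponent $c+1$ does not depend on $s$. The loss can thus be made an arbitrarily small power of the number of labels.

*Proof.* Regard labels as words in $[g]^s$, and peel with $m=g^{c+1}$. Group the residual demands by their first letter. Couple the residual cell lengths with the $g$ group totals by Lemma 4. Divide each cell among the groups according to its row, using Lemma 6.

The cells received by one group, together with its residual demands, form an instance with $g^{s-1}$ labels and at most $ng^c$ names. Recurse on each group. When one label remains, give it every cell.

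A final name records the recursion depth, the name at that depth, and the label. There are at most $(s+1)ng^{cs}g^s\le ng^{(c+2)s}$ of them. Property 3 follows from the first peeling.

Consider a call with $k'$ positive demands. Peeling adds at most $k'$ cells. If $k'\le m$, nothing remains. Otherwise, at most $g-1$ cells are shared between groups, and dividing them adds at most $(g-1)g^c<k'$ cells. Calls at one depth have disjoint label sets, so each depth adds at most $2k$ cells.

By Lemmas 4–6, the sum of the distances between corresponding instances grows by a factor of at most $B=CL(ng^{cs})^2\ge2$ per depth. The parts allocated at depth $i$ therefore differ by at most $CmB^i\delta$. Summing over $0\le i\le s$ proves property 4. □

### A.4 Representation in the unit ball

Fix $p\ge2$ and set

$$q=p+1,\qquad\gamma=24q(c+2),\qquad s=2p\gamma.$$

Let $e_0=2$ and $e_{j+1}=\lfloor3e_j/2\rfloor$. Put $g_j=2^{e_j}$ and $h_j=g_j^{-\gamma}$. Since $4/3\le e_{j+1}/e_j\le3/2$,

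$$\prod_{i\le j}g_i\le g_j^4,\qquad h_j\le h_{j+1}^{2/3},\qquad h_{j+1}\le2^{-\gamma}h_j.\tag{7}$$

*Block* $j\ge0$ consists of the steps $t=jq+i+1$ with $0\le i<q$.

**Partitions of unity.** We use diagonally shifted grids, following Chan (1998). In block $j$, grid $i\in\mathbb Z/q\mathbb Z$ consists of the cubes of side $h_j$ shifted by $(ih_j/q)(1,\ldots,1)$. Let $d_i(x)$ be the distance from $x$ to its walls, and put

$$\psi_i(x)=\min\{1,(8q\,d_i(x)/h_j-1)_+\}.$$

Each coordinate of $x$ is closer than $h_j/(2q)$ to the walls of at most one grid. Since $q>p$, some grid has $d_i(x)\ge h_j/(2q)$.

At step $jq+i+1$, assign to each cube $Q$ of grid $i+k$, for $0\le k<q$, the function

$$\mathbf 1_Q\,\psi_{i+k}\prod_{0\le l<k}(1-\psi_{i+l}).$$

These functions sum to one, because at each point some $\psi$ equals one. Retain the cubes meeting the unit ball as labels $v$, and call their functions $\varphi^t_v$. There are at most $q(2/h_j+2)^p\le h_j^{-2p}=g_j^s$ labels.

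Call $\{\varphi_v^t>0\}$ the *region* of $v$. The following properties hold in block $j$.

- **(P1)** Regions have diameter at most $\sqrt p\,h_j$. A closed ball of radius $h_j/(8q)$ meets at most $q$ regions of one step. Indeed, points in different regions of the same grid are more than $h_j/(4q)$ apart.
- **(P2)** The map $x\mapsto(\varphi^t_v(x))_v$ is $(C_p/h_j)$-Lipschitz into $\ell^1$.
- **(P3)** For every $x$ in the unit ball, some step of the block has a label with $\varphi^t_v=1$ on the closed ball of radius $h_j/(8q)$ about $x$. Take the step whose first grid has $d_i(x)\ge h_j/(2q)$.

**Construction.** Let $\rho$ be a nonnegative measure on finitely many points of the unit ball. Let $I$ be an interval whose length is its mass. Begin with $\mathcal J_0=(I)$ and one label with $\varphi^0=1$.

At step $t$ of block $j$, consider the cells of $\mathcal J_{t-1}$ with label $v$. Apply Lemma 7 to them, with parameters $g_j,s$ and demands (2). The outputs for all $v$ form $\mathcal J_t$. By induction, label $w$ has length $\int\varphi_w^td\rho$, so these are valid instances. Write $\ell_t(u)$ for the label of $u\in I$.

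The regions of $\ell_{t-1}(u)$ and $\ell_t(u)$ share an atom of $\rho$, since their demand is positive. Summing diameters gives, for $t$ in block $j$,

$$\operatorname{diam}\bigcup_{t'\ge t}\operatorname{region}(\ell_{t'}(u))\le R_j:=2q\sqrt p\,h_j.\tag{8}$$

Once $\sqrt p\,h_j$ is below the separation of the atoms, the region of $\ell_t(u)$ contains exactly one atom. This atom no longer depends on $t$, and we call it $Y(u)$. The step function $Y$ sends length on $I$ to $\rho$. Extend it by zero outside $I$.

For signed measures, let $\|\eta\|_{\rm BL}$ be the supremum of $\int f\,d\eta$ over 1-Lipschitz functions $f:\mathbb R^p\to[-1,1]$.

**Proposition 8 (Stability).** *With $\delta=|I\triangle I'|+\|\rho-\rho'\|_{\rm BL}$, we have $\|Y-Y'\|_{L^2}^2\le C_p\delta$.*

Disagreements become more frequent at finer scales, but their cost falls faster.

*Proof.* By Lemma 7 and (7), the systems in block $j$ have at most $g_j^{4q(c+2)s}$ names. Since $L(n)=n^{o(1)}$ and $s$ depends only on $p$, the allocation rules in this block are $C_pg_j^{c+2}$-Lipschitz.

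Every signed sum $\sum_{v,w}\pm\varphi_v^{t-1}\varphi_w^t$ is bounded by one and is $(C_p/h_j)$-Lipschitz by (P2). Hence $\sum_{v,w}|a_{vw}-a'_{vw}|\le C_p\delta/h_j$. The distances $E_t=\operatorname{dist}(\mathcal J_t,\mathcal J'_t)$ therefore satisfy $E_0\le\delta$ and

$$E_t\le C_pg_j^{c+2}(E_{t-1}+\delta/h_j).$$

After enlarging $C_p$, induction and (7) give

$$E_t\le C_p^t\,g_j^{4q(c+2)}h_j^{-1}\delta=C_p^t\,h_j^{-7/6}\delta.$$

Let $u\in I\cap I'$. If its labels always agree, then $Y(u)=Y'(u)$. Otherwise, let them first differ at step $t$ of block $j$. Then $\|Y(u)-Y'(u)\|\le2R_{j-1}$ by (8) if $j\ge1$, and the distance is at most 2 if $j=0$. In both cases it is at most $C_ph_j^{2/3}$. Such points have measure at most $E_t$. Thus

$$\|Y-Y'\|_{L^2}^2\le\delta+\delta\sum_{j\ge0}q\,C_p^{q(j+1)+2}\,h_j^{1/6}.$$

The series converges because $h_j$ decays doubly exponentially. □

### A.5 The number of pieces

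**Proposition 9 (Linear size).** *If $\rho$ has $K$ atoms, then $Y$ has at most $Cp^6K$ pieces on $I$.*

The number of steps is not bounded in terms of $K$. However, (P3) erases the cuts made inside a tight isolated cluster, so only scales at which atoms separate contribute.

*Proof.* Assume $K\ge2$. Call block $j$ *early* if $g_j\le qK$, and *late* otherwise. Block 0 is early.

*Early blocks.* A step in block $j$ has at most $\min\{q^2K,g_j^{2s}\}$ positive demands, by (P1) and the label count. Lemma 7 adds at most $2s$ cells per positive demand. Blocks with $g_j^{2s}\le K$ therefore add at most $4sqK$ cells in total. The other early blocks satisfy

$$\frac{\log_2K}{2s}<e_j\le\log_2(qK).$$

The ratio of these bounds is at most $2s(1+\log_2q)$, and $s=O(p^2)$. So there are $O(\log p)$ such blocks, each adding at most $2sq^3K$ cells. At the end of the early blocks, the size is at most $Cp^6K$.

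*Late blocks.* Let $u$ be a jump of $Y$ in the interior of $I$. The one-sided labels $\ell_t(u-)$ and $\ell_t(u+)$ differ for all large $t$. Choose the least $t$ from which they always differ. Then $\ell_{t-1}(u-)=\ell_{t-1}(u+)=:v$. If $t$ is in an early block, $u$ is a cell endpoint that we have already counted.

Suppose that $t$ is in a late block $j$. The label $v$ has at most $qK<g_j$ positive demands, so its allocation is ordered. Thus $u$ is the right end of the part of $v$ given to $w=\ell_t(u-)$. In particular, $(t,v,w)$ determines $u$.

Choose an atom $x$ in the regions of both $v$ and $w$, and put $r_j=h_{j+1}/(8q)$. We claim that some atom $y$ satisfies

$$r_j<\|x-y\|\le R_{j-1}.\tag{9}$$

Apply (P3) to $x$ in block $j+1$, obtaining a step $t'>t$. By (8), the regions of $\ell_{t'}(u\pm)$ lie within $R_{j-1}$ of $x$, and each contains an atom. If (9) failed, these atoms would lie within $r_j$ of $x$, where only one function of step $t'$ is nonzero. The two labels would then agree, contrary to the choice of $t$.

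To count the triples, list the atoms by farthest-first traversal (Gonzalez, 1985). Let $S(r)$ consist of the first atom and those at distance greater than $r$ from all their predecessors. These sets are nested. Points of $S(r)$ are more than $r$ apart, and every atom is within $r$ of $S(r)$. Define

$$B_j=S(r_j/2)\setminus S(4R_{j-1}).$$

Choose $\hat x,\hat y\in S(r_j/2)$ within $r_j/2$ of $x,y$, respectively. By (9), they are distinct and at most $2R_{j-1}$ apart. If $\hat x\notin B_j$, then $\hat y\in B_j$, and $\hat x$ is the only point of $S(4R_{j-1})$ within $2R_{j-1}$ of $\hat y$. So there are at most $2\,\#B_j$ possibilities for $\hat x$. Given $\hat x$ and $t$, property (P1) leaves at most $q^2$ possibilities for $(v,w)$.

By (7), $4R_{j+2}\le r_j/2$. Each atom therefore belongs to at most three sets $B_j$. The late blocks contribute at most $\sum_j2q^3\,\#B_j\le6q^3K$ jumps. □

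### A.6 The metric theorem

*Proof of Theorem 2.* First let $\rho$ be finitely supported with mean zero. For $n\in\mathbb Z$, put

$$\chi_n(x)=\big(1-\big|\log_2\|x\|-n\big|\big)_+,\qquad\chi_n(0)=0.$$

These functions sum to one away from the origin. Let $\rho_n$ be the image of $\chi_n\rho$ under $x\mapsto2^{-n-1}x$. It is supported in the unit ball. Let $m_n$ be its mass, and set

$$I_n=\Big(\sum_{k>n}m_k,\ \sum_{k\ge n}m_k\Big].$$

Apply Appendix A.4 to $(\rho_n,I_n)$, obtaining $Y_n$. Then $Z_\rho=\sum_n2^{n+1}Y_n$ has law $\rho$ on $(0,1]$. Each atom lies in at most two shells, and an atom at the origin occupies one final interval. Proposition 9 gives the size bound.

Let $(X,X')$ be an optimal coupling of two such measures. Consider $\sum_{k>n}\chi_k$, $\sum_{k\ge n}\chi_k$, and $\chi_n(x)f(2^{-n-1}x)$, where $f$ is a test function for $\|\cdot\|_{\rm BL}$. All three are $C2^{-n}$-Lipschitz and vanish on $\|x\|\le2^{n-1}$. Therefore

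$$\delta_n:=|I_n\triangle I'_n|+\|\rho_n-\rho_n'\|_{\rm BL}\le C2^{-n}\,\mathbb E\big[\|X-X'\|\,\mathbf 1\{\max(\|X\|,\|X'\|)>2^{n-1}\}\big].$$

At each point of $(0,1]$, at most two of the functions $Y_n-Y'_n$ are nonzero. Proposition 8, a geometric sum, and the Cauchy–Schwarz inequality give

$$\|Z_\rho-Z_{\rho'}\|_{L^2}^2\le C_p\sum_n4^n\delta_n\le C_p\mathbb E\big[(\|X\|+\|X'\|)\|X-X'\|\big]\le C_p\big(\sigma(\rho)+\sigma(\rho')\big)W.$$

Moreover, $|\sigma(\rho)-\sigma(\rho')|\le W$. This proves the upper bound for centered measures.

In general, add the mean to the representation of the centered measure. Both squared distances then increase by the squared distance between the means, so the bound persists. The lower bound holds because $(Z_\rho,Z_{\rho'})$ is a coupling.

Finitely supported measures are dense for $W_2$, and spreads are bounded along convergent sequences. The upper bound thus extends $Z$ uniquely by continuity. The law and both inequalities pass to the limit. □

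*Proof of Theorem 1.* Put $Z_{\mathcal P}=Z_{\Psi_\#\mathcal P}$. Since $\Psi$ is injective, (1) gives

$$D\le W_2(\Psi_\#\mathcal P,\Psi_\#\mathcal Q)\le\sqrt2D.$$

Theorem 2 now yields (4) and the size bound. Symmetry and the triangle inequality follow from (3), and $T=0$ forces $D=0$. The common refinement of two interval partitions has no more pieces than their sum, which bounds the support of the coupling. □

### A.7 Lower bounds

*Proof of Theorem 3(a).* We use the two-atom loop from Remark 11 of Anonymous (2026), now allowing random orders. For $0\le t\le\pi$, let $\mathcal P_t$ give weight $1/2$ to each of

$$\mathcal N\big((\pm\sigma\cos t,0,\ldots,0),\ \operatorname{diag}((2\sigma\pm\sigma\sin t)^2,1,\ldots,1)\big).$$

Their features are $z\pm\sigma v_t$, where $z$ is fixed and $v_t$ traverses half of a unit circle. The spread is $\sigma$. Since the covariances are diagonal, BW costs equal squared feature distances.

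Write $\Psi(\Gamma_{\mathcal P_t})=z+\sigma\xi_tv_t$ with $\xi_t\in\{\pm1\}$. Because $\mathcal P_\pi=\mathcal P_0$ and $v_\pi=-v_0$, we have $\xi_\pi=-\xi_0$. Hence, for two consecutive times among $0,\pi/n,\ldots,\pi$, the signs differ with probability at least $1/n$. On that event the cost is $4\sigma^2\cos^2(\pi/2n)\ge2\sigma^2$.

The MW distance of this pair is $D=2\sigma\sin(\pi/2n)\le\pi\sigma/n$. The expected cost is therefore at least $2\sigma D/\pi$. It is also at least $D^2$, and averaging the two bounds proves the claim. □

For part (b), we use the Borsuk–Ulam theorem for products of spheres (Ramos, 1996; Chan et al., 2020) in the following form. Let $F:(\mathbb S^n)^k\to(\mathbb R^n)^k$ be continuous. Suppose that negating the $i$th argument negates the $i$th block of $F$ and fixes the other blocks. Then $F$ has a zero. The link between this type of theorem and sign changes goes back to Hobby & Rice (1965).

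*Proof of Theorem 3(b).* Put $k=K/2$. The image of $\Psi$ is open, so it contains disjoint closed balls with centers $z_1,\ldots,z_k$ and a common radius $r$. For $v\in(\mathbb S^{p-1})^k$, let $Z_v$ be the function assigned to the equally weighted mixture with features $z_i\pm rv_i$. Define

$$\xi_{i,v}=\mathbf 1\{Z_v=z_i+rv_i\}-\mathbf 1\{Z_v=z_i-rv_i\},\qquad F_i(v)=\Big(\int_0^1u^l\xi_{i,v}(u)\,du\Big)_{l=1}^{p-1}.$$

The atoms are uniformly separated. Continuity of $Z_v$ in $L^2$ therefore gives continuity of $\xi_{i,v}$ in $L^1$, and hence of $F$. Negating $v_i$ leaves the mixture unchanged, so it negates $F_i$ and fixes the other blocks. Thus $F(v)=0$ for some $v$.

Equal weights also give $\int\xi_{i,v}=0$. Each $\xi_{i,v}$ is then nonzero and orthogonal to every polynomial of degree below $p$. It must change sign at least $p$ times. Otherwise, a polynomial of degree below $p$ would match its signs and have positive inner product with it. Each of the $k$ pairs of atoms consequently occupies at least $p+1$ pieces of $Z_v$. □
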